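# Static Variable Orderings Barely Help Local Diffusions on Random $k$-SAT with Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatt, Gupta, Kolossov and Montanari proved that a well-chosen unmasking order lets a local diffusion sample random $k$-XORSAT up to the dynamical phase transition. They also observed gains from ordering on $4$-SAT. We ask how large such gains can be on random $k$-SAT. We take $k$ large, clause density $\alpha\le 2^{k-2}$, and denoisers of any fixed radius. The ordering may be any function of the formula, but not of the sampled values. For a large formula, the following hold with probability at least $1-2^{-k/2}$: $(i)$ All orderings have the same optimal log-loss per variable, up to an error exponentially small in $k$, if a bounded number of variables may be generated first and shown to the denoiser; $(ii)$ For $\alpha\ge 8\cdot2^k/k$, no ordering yields approximately uniform solutions; $(iii)$ For $\alpha\ge C2^k/k$, continuous diffusions have an excess score matching loss linear in the number of variables, under every diagonal weighting of the noise.

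## 1 Introduction

A masked diffusion generates a vector one coordinate at a time. With exact conditional probabilities, the order of the coordinates is irrelevant. When the denoiser sees only a bounded neighborhood, the order can matter a great deal.

Bhatt, Gupta, Kolossov and Montanari [BGKM26] demonstrate this on random $k$-XORSAT. Their reversed-leaf ordering moves the sampling threshold from about $e/k$ to the dynamical phase transition, at about $(\log k)/k$. For $k$-SAT they propose heuristics based on degrees, which improve the success rate at $k=4$. There is again a factor of order $\log k$ to be gained. The threshold predicted for a random ordering is of order $2^k/k$ [MRS07, RS09], whereas for large $k$ simulated annealing samples in polynomial time up to $(1+o_k(1))2^k(\log k)/k$ [GSZ26].

The purpose of this paper is to bound what any ordering computed from the formula can achieve. Our findings are as follows. They concern large $k$, densities $\alpha\le2^{k-2}$ and denoisers of fixed radius, and they hold with probability at least $1-2^{-k/2}$ over a large formula.

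*1. All orderings are nearly equivalent.* The optimal log-loss per variable is within $2^{-k/10}$ of an explicit quantity that does not involve the ordering. The error is uniform in the density and in the radius. For the upper bound, we move a bounded number of variables to the front and let the denoiser read them.

*2. There is no analogue of the reversed-leaf ordering.* Every ordering fails for $\alpha\ge8\cdot 2^k/k$. We also find the first two terms of the smallest achievable KL divergence as $k\alpha/2^k$ grows.

*3. Weights do not rescue continuous diffusions.* Above $C2^k/k$, local denoisers have a linear excess score matching loss, even if every variable has its own noise schedule.

*4. Adaptivity has to be restricted.* An unrestricted ordering that sees the sampled values can approximate any distribution, using a denoiser that reads none of those values.

The closest earlier results use an order that is independent of the instance. Coja-Oghlan [C17] proved that decimation guided by belief propagation (BP) fails to find solutions above $\rho_02^k/k$, for some constant $\rho_0$. Coja-Oghlan and Pachon-Pinzon [CP12] relate this failure to BP marginals that stay near $1/2$ until $O(N\log(k\alpha/2^k)/k)$ of the $N$ variables remain. The same mechanism underlies our second finding. Huang, Li and Montanari [HLM26] express the loss of random-order local diffusions as an integral of conditional entropies on a tree, for pairwise models under a second moment condition. Our formula has this form, but holds for all $N!$ orderings at once, including those found by exhaustive search. The obstruction to low-degree search algorithms in [BH21] begins only at a constant multiple of $2^k(\log k)/k$.

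## 2 Setting and background

The formula $G$ has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause has $k$ distinct uniformly random variables, with uniformly random signs. We write $\partial a$ for the variables of clause $a$, $Z_G$ for the number of solutions, and $\mu_G$ for the uniform measure over solutions. Throughout, $k\ge k_0$ for an absolute constant $k_0$, and
$$0<\alpha\le 2^{k-2},\qquad d:=k\alpha/2^k,\qquad \varepsilon_k:=2^{-k/10}.$$
Logarithms are natural, and constants in $O(\cdot)$ are absolute. The notations $o(1)$ and 'whp' (with high probability) refer to $N\to\infty$.

**Local samplers.** Two variables are adjacent if they share a clause. The ball $\mathsf B(i,r)$ consists of the variables within distance $r$ of $i$, and the clauses containing a variable at distance less than $r$. An *$r$-local sampler* is an ordering $\sigma$ together with conditional distributions $q_\ell$ (the denoiser). Its output law is
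$$\widehat\mu(x)=\prod_{\ell=1}^Nq_\ell(x_{\sigma(\ell)}\mid x_{S_\ell}),\qquad S_\ell=\{\sigma(1),\dots,\sigma(\ell-1)\}\cap\mathsf B(\sigma(\ell),r).$$
Both $\sigma$ and the $q_\ell$ may depend arbitrarily on all of $G$. This includes the $r$-local BP and neural denoisers of [BGKM26], with their static orderings. For a randomized ordering, our statements apply to each realization.

We also allow a *header*: a set of variables that are generated first and can be read at every later step. The header may be empty. The log-loss of a sampler is
$$\mathcal L(\widehat\mu)=\mathbb E_{X\sim\mu_G}\log\frac1{\widehat\mu(X)}=\log Z_G+\mathsf{KL}(\mu_G\|\widehat\mu).$$

**The balanced tree.** Let $n=\lfloor k\alpha/2\rfloor$. Consider the tree formula of depth $r$ in which each non-leaf variable has $2n$ child clauses, and appears negated in exactly $n$ of them. Draw a uniform solution, and mask each non-root variable independently with probability $u$. Let $h_r(u)$ be the conditional entropy of the root given the unmasked non-root variables, and set
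$$h_r=\int_0^1h_r(u)\,du.$$

**Weighted continuous diffusions.** For $t\in[0,1)$, we observe $Y_i(t)=\sqrt{s_i(t)}X_i+g_i$, where $X\sim\mu_G$ and the $g_i$ are independent standard normals. Each $s_i$ is continuous and nondecreasing from $0$ to $\infty$, and may depend on $G$. Positive diagonal weights as in [BGKM26] correspond to $s_i(t)=W_{ii}^2t/(1-t)$. An $r$-local denoiser $\widehat m_i(t)$ is a function of $G$, $t$ and $Y_{\mathsf B(i,r)}(t)$. Its score matching loss is
$$\mathcal L_{\rm diff}(\widehat m)=\frac12\sum_{i=1}^N\int_0^1\mathbb E\big(X_i-\widehat m_i(t)\big)^2\,ds_i(t).$$
By the I-MMSE identity [GSV05], the exact posterior mean has loss $\log Z_G$.

## 3 Main results

### 3.1 All orderings have nearly the same loss

**Theorem 1.** *Let $k\ge k_0$, $0<\alpha\le2^{k-2}$ and $r\ge1$. There exists $\theta=\theta(k,\alpha,r)$ such that, for every $\varepsilon>0$ and all large $N$, the following hold with probability at least $1-2^{-k/2}$.*

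*(a) Every $r$-local sampler with a header of size at most $\theta$ satisfies*
$$\mathcal L(\widehat\mu)\ge N(h_r-\varepsilon_k),\qquad \mu_G\big\{x:\widehat\mu(x)\ge e^{-N(h_r-\varepsilon_k)}\big\}\le\varepsilon.$$

*(b) There is a set $\Theta$ of at most $\theta$ variables such that every ordering that begins with $\Theta$ admits an $r$-local sampler with header $\Theta$ and*
$$\mathcal L(\widehat\mu)\le N(h_r+\varepsilon_k).$$

Thus, up to the header, the best ordering beats a random ordering, and even the worst one, by at most $2\varepsilon_k$ nats per variable. We make no assumption on the local convergence of $\mu_G$.

The main point is that the error does not depend on $r$. A variable lies in about $d2^k$ clauses, so no masked set can distort the immediate neighborhoods of many variables. However, BP is not a contraction, and a small distortion could be amplified over many iterations. We show that the distortion in one generation is worth no more than revealing each variable with a tiny probability. This extra revealing is absorbed into the masking rate $u$, so errors do not accumulate with depth. The resulting small shift of $u$ has little effect on the integral $h_r$.

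### 3.2 No ordering approaches the dynamical transition

**Theorem 2.** *In the setting of Theorem 1, assume $\alpha\ge8\cdot2^k/k$. For all large $N$, the following hold with probability at least $1-2^{-k/2}$.*

*(a) Every $r$-local sampler with a header of size at most $\theta$ satisfies*
$$\mathsf{KL}(\mu_G\|\widehat\mu)\ge\frac{dN}{100k},\qquad \|\mu_G-\widehat\mu\|_{\rm TV}\ge1-2\varepsilon.$$

*(b) The infimum over these samplers is*
$$\inf\mathsf{KL}(\mu_G\|\widehat\mu)=\frac Nk\Big(d-2(\log2)\log d+O(\log\log d)\Big).$$

For comparison, outputting fair coins has KL divergence $N(d/k+O(k2^{-k}))$. At the dynamical transition $d\sim\log k$, so the best ordering and denoiser remove only a fraction $O(\log\log k/\log k)$ of this divergence.

The theorem concerns uniformity rather than success rate. No bound on the latter is possible in our class, since the denoiser could store a solution.

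### 3.3 Weights do not rescue continuous diffusions

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k\ge k_0$, $8\cdot2^k/k\le\alpha\le2^{k-2}$ and $r\ge1$. For all large $N$, with probability at least $1-2^{-k/2}$, every schedule $(s_i)$ and every $r$-local denoiser satisfy*
$$\mathcal L_{\rm diff}(\widehat m)-\log Z_G\ge\frac Nk(d-C\log d).$$

This is a bound on the training objective. We do not deduce a bound on the output law of the continuous diffusion.

### 3.4 Unrestricted adaptive orderings can replace the denoiser

**Proposition 3.1.** *For every law $\mu$ on $\{\pm1\}^N$ there are numbers $q(i,\ell)\in[0,1]$, and a rule that selects the next variable from the values generated so far, with the following property. If the variable $i$ selected at step $\ell$ is set to $+1$ with probability $q(i,\ell)$, then $\mathsf{KL}(\mu\|\widehat\mu)\le1+\log N$.*

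Hence the KL bound of Theorem 2 cannot extend to all adaptive orderings. Our theorems do not address specific adaptive rules, such as the dynamic reverse-degree ordering of [BGKM26].

## 4 Conclusion

Ordering has very different effects on the two benchmarks. On XORSAT it raises the threshold by a factor of order $\log k$. On $k$-SAT with large $k$, a static ordering changes the optimal local loss by an amount exponentially small in $k$, while the excess loss above $8\cdot2^k/k$ is at least of order $1/k$. This is compatible with the gains observed at $k=4$.

We have not optimized the exponent $1/10$ or the constant $8$. Our proof does not cover radii growing with $N$, and it needs the header in Theorem 1(b).

## A Comparing binary experiments

In the appendices we use the parameters
$$\delta=2^{-k/9},\qquad\beta=2^{-k/4},\qquad\gamma=k^3\delta,\qquad K=\lceil2^{k/8}\rceil.$$
Note that $1/K+K\beta=O(\gamma)$, and that $\gamma/\varepsilon_k\to0$ as $k\to\infty$.

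An *experiment* $\mathcal E=(P_+,P_-)$ is a channel from one bit to a finite set. Its risk function is
$$R_{\mathcal E}(\lambda)=\sum_y\min\{\lambda_+P_+(y),\lambda_-P_-(y)\},\qquad\lambda\in[0,\infty)^2.$$
We call $\mathcal E$ *symmetric* if $R_{\mathcal E}$ is symmetric. The uninformative experiment $\mathcal O$ has risk $\min(\lambda_+,\lambda_-)$.

We write $\mathcal E\preceq_\zeta\mathcal F$ if $R_{\mathcal E}\ge e^{-\zeta}R_{\mathcal F}$ everywhere, and omit $\zeta$ when it is zero. We write $\mathcal E\approx_\zeta\mathcal F$ if the relation holds in both directions. Blackwell's theorem for binary inputs [B53] states that $\mathcal E\preceq\mathcal F$ if and only if $\mathcal E$ can be simulated by post-processing $\mathcal F$. A related quantitative version of this order is used for BP in [YP22].

Let $\mathcal F^{[u]}$ run $\mathcal F$ with probability $u$ and otherwise reveal the input, reporting which case occurred. Its risk is $uR_{\mathcal F}$. Hence $\mathcal E\preceq_\zeta\mathcal F$ means $\mathcal E\preceq\mathcal F^{[e^{-\zeta}]}$. This has two consequences.

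- The errors $\zeta$ add along chains of comparisons. They also add under products $\otimes$, that is, conditionally independent observations of the same bit. Indeed, $\mathcal F_1^{[u_1]}\otimes\mathcal F_2^{[u_2]}$ is equivalent to $(\mathcal F_1\otimes\mathcal F_2)^{[u_1u_2]}$.
- Let $H(\mathcal E)$ be the conditional entropy of a uniform input. Then $\mathcal E\preceq_\zeta\mathcal F$ implies $H(\mathcal E)\ge e^{-\zeta}H(\mathcal F)$.

The *clause experiment* $\mathcal C_p(\mathcal E_1,\dots,\mathcal E_{k-1})$ takes the truth value of one literal as input. It draws $k-1$ further literals independently, with literal $l$ true with probability $p_l$, and conditions on the clause being satisfied. It then observes literal $l$ through $\mathcal E_l$. By Blackwell's theorem, it is monotone in each $\mathcal E_l$. We write $\mathcal C$ when all $p_l=1/2$.

**Lemma A.1.** *Let $w=\prod_l(1-p_l)$.*

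*(i) If $w\le1/2$, then $\mathcal C_p(\mathcal E_1,\dots,\mathcal E_{k-1})\approx_{2w}\mathcal O$.*

*(ii) If $|p_l-1/2|\le2\delta$ for all $l$, then $\mathcal C_p(\mathcal E_1,\dots,\mathcal E_{k-1})\approx_{O(k\delta2^{-k})}\mathcal C(\mathcal E_1,\dots,\mathcal E_{k-1})$.*

*Proof.* Write the output law under a true input as $S+Q$, where $Q$, of mass $w$, is the part on which all $k-1$ literals are false. Under a false input the output law is $S/(1-w)$. The risk is therefore at least $(1-w)\min(\lambda_+,\lambda_-)$, which gives (i).

For (ii), put $a=\lambda_{\rm true}$ and $c=\lambda_{\rm false}/(1-w)$. The risk equals
$$\sum_y\min\{a(S+Q),cS\}=(1-w)\min(a,c)+\sum_y\min\{aQ,(c-a)_+S\}.$$
The last sum is at most $w\min(a,c)$, and $w=O(2^{-k})$. Replacing each $p_l$ by $1/2$ changes $S(y)$, $Q(y)$ and $w$ by factors $1+O(k\delta)$. At fixed $(a,c)$, the whole expression thus changes by a factor $1+O(k\delta2^{-k})$. The value of $c$ changes by a factor of the same form. This suffices, since the expression is monotone and homogeneous in $(a,c)$. ∎

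For symmetric $\mathcal F$, let $\Psi(\mathcal F)$ be the product of $2n$ copies of $\mathcal C(\mathcal F,\dots,\mathcal F)$, with the input negated in $n$ of them. It is symmetric and monotone in $\mathcal F$. Define
$$\mathcal I_0(u)=\mathcal O,\qquad\mathcal I_{s+1}(u)=\Psi\big(\mathcal I_s(u)^{[u]}\big).\tag{A.1}$$
Every subtree of the balanced tree has a uniform root marginal, so $h_r(u)=H(\mathcal I_r(u))$. By induction, $\mathcal I_r(u)$ becomes more informative as $r$ increases or $u$ decreases.

## B Properties of the random formula

### B.1 Overlaps and rigid clauses

Let $\phi=\log2+\alpha\log(1-2^{-k})$. We use the following result of [ACR11], as stated in [CP12, Theorem 5.2]: if $k\ge4$ and $d\le k\log2-k^22^{-k}$, then whp
$$N^{-1}\log Z_G\ge\phi-0.99\,d\,2^{-k}.\tag{B.1}$$
Call a clause $a$ *rigid* if $Z_{G-a}>2Z_G$.

**Lemma B.1.** *With probability at least $1-3k2^{-3k/4}-o(1)$:*

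*(i) $|N^{-1}\log Z_G-\log2+d/k|\le k2^{-k}$.*

*(ii) Two independent samples from $\mu_G$ have overlap $\langle X,X'\rangle/N>k2^{-k/2}$ with probability at most $e^{-cN}$, where $c=c(k)>0$.*

*(iii) At most $\beta N$ variables belong to rigid clauses.*

*Proof.* Part (i) follows from (B.1) and Markov's inequality.

Let $F$ be $G$, or $G$ with one specified clause removed. A random clause is violated by both of two assignments of overlap $\omega$ with probability at most $2^{-k}z^k$, where $z=(1+\omega)/2$. For $\omega\ge0$, the binomial expansion gives $z^k\le\omega^2+(k+1)2^{-k}$. Also $\alpha2^{-k}(1-2^{-k})^{-2}\le1/3$. Hence the expected number of pairs of solutions of $F$ with overlap $\omega\ge 0$ is at most
$$O(1)\exp\{N(2\phi-\omega^2/2+z^k/3)\}\le O(1)\exp\{N(2\phi-\omega^2/6+k2^{-k})\}.$$
Sum over $\omega>k2^{-k/2}$, and use Markov's inequality, $Z_F\ge Z_G$ and (B.1). This proves that (ii) holds whp for $F$.

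Now take $F=G-a$, which is independent of $a$. Rigidity means $\mu_F(a\text{ is violated})>1/2$. If $F$ satisfies (ii), then
$$\mathbb P(a\text{ rigid}\mid F)\le4\,\mathbb E_a\big[\mu_F(a\text{ is violated})^2\big]\le4\cdot2^{-k}\,\mathbb E_{\mu_F^{\otimes2}}z^k\le8\cdot4^{-k}.$$
So the expected number of variables in rigid clauses is at most $3k2^{-k}N$ for large $N$. Markov's inequality gives (iii). ∎

### B.2 Uniformity over masked sets

Let $U\subseteq[N]$ and $u=|U|/N$. A clause containing $j$ has *type* $(\varsigma,z)$ at $j$ if $j$ appears with sign $\varsigma$ and exactly $z$ of its other variables lie in $U$. Let $A_j$ be the vector of type counts at $j$, and let
$$\bar A(\varsigma,z)=n\,\mathbb P(\mathrm{Bin}(k-1,u)=z).$$
Call $j$ *$U$-atypical* if $\|A_j-\bar A\|_1>\delta2^k$. Part (ii) below is a weighted version of the usual closure of a set of bad variables, as in [GGGY21].

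**Lemma B.2.** *Whp:*

*(i) For every $U$, at most $\beta N$ variables are $U$-atypical.*

*(ii) Every set $D_0$ of at most $3\beta N$ variables is contained in a set $D$ of at most $10\beta N$ variables such that, for each $j\notin D$,*
$$\max_{a\ni j}|\partial a\cap D|<\frac{3k}4,\qquad\sum_{a\ni j:\ \partial a\cap D\ne\emptyset}2^{|\partial a\cap D|}\le\delta2^k.\tag{B.2}$$

*Proof.* (i) Let $\Delta(U)=\sum_j\|A_j-\bar A\|_1$. The $2k$ entries of $A_j$ are binomial, and $\|\mathbb EA_j-\bar A\|_1\le3$ for large $N$, uniformly in $U$. By Cauchy–Schwarz,
$$\mathbb E\Delta(U)\le N(\sqrt{2k^2\alpha}+3)\le k2^{k/2}N.$$
Changing one clause changes $\Delta(U)$ by at most $2k$. McDiarmid's inequality gives $\mathbb P(\Delta(U)>2k2^{k/2}N)\le e^{-2N}$. Take a union bound over $U$, and note that $2k2^{-k/2}/\delta\le\beta$.

(ii) Put $s=\lceil10\beta N\rceil$ and $\rho=s/N$. Given a set $D$, call a clause *heavy* if at least $3k/4$ of its variables are in $D$. Let $b_{aj}=|(\partial a\setminus j)\cap D|$, and call $j$ *overloaded* if
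$$\sum_{a\ni j}\mathbf 1\{b_{aj}\ge1\}\,2^{\min(b_{aj},3k/4)}>\delta2^k.$$
We claim that whp every $D$ with $|D|\le s$ has at most $2s/k$ heavy clauses and at most $\beta N$ overloaded variables. By monotonicity it suffices to take $|D|=s$.

A clause is heavy with probability at most $2^k\rho^{3k/4}$. So the first assertion fails with probability at most
$$(e/\rho)^s\big(8^k\rho^{3k/4-1}\big)^{2s/k}=\big(64e\,\rho^{1/2-2/k}\big)^s=o(1).$$

For the second, fix $D$ and a set $J$ of $\lceil\beta N\rceil$ variables. The total load of $J$ is a sum of independent contributions of the clauses, each at most $k2^{3k/4}$. Since $\mathbf 1\{b\ge1\}2^b\le2(2^b-1)$, its mean is at most $4k^2\rho\alpha|J|\le e^{-2}\delta2^k|J|$. By Chernoff's bound, all of $J$ is overloaded with probability at most $\exp(-\delta2^{k/4}|J|/k)$. There are only $e^{O(k|J|)}$ pairs $(D,J)$, so the claim follows.

Starting from $D_0$, repeatedly add an overloaded variable, or the remaining variables of a heavy clause. As long as the set has size at most $s$, the claim bounds its size by
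$$3\beta N+\beta N+(k/4)(2s/k)<s-k.$$
A step adds fewer than $k$ variables, so the size always stays below $s-k$. The final set satisfies (B.2). ∎

We call $G$ *typical* if it satisfies the conclusions of Lemmas B.1 and B.2.

### B.3 Local structure after pinning

Deleting a clause $a$ from a tree formula leaves $k$ components. A law on assignments *splits at $a$* if it is a product of laws on these components, conditioned on $a$ being satisfied.

The next lemma uses the pinning argument of [M08]. Its combination with clause removal is in the spirit of [CP19]; see also [WYYZ26] for $k$-SAT. Excluding the rigid clauses lets us work directly with hard constraints.

**Lemma B.3.** *For all $r$ and $\eta>0$ there exists $\theta$ such that, for large $N$, the following holds with probability at least $1-\eta$. There is a set $\Theta$ with $|\Theta|\le\theta$ such that, with $\mu_G$-probability at least $1-\eta$, the value $\xi=X_\Theta$ is regular. This means that under $\mu^\xi=\mu_G(\cdot\mid X_\Theta=\xi)$:*

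*(R1) At most $\beta N$ variables have $|\mathbb EX_i|>\delta$.*

*(R2) For all but $\eta N$ variables $i$, the ball $\mathsf B(i,r)$ is a tree, and the law of $X_{\mathsf B(i,r)}$ is within $\eta$ in total variation of a law that splits at all of its non-rigid clauses.*

*(R3) For any functions $f_i$ with values in $[0,1]$, the variance of $N^{-1}\sum_if_i(X_{\mathsf B(i,r)})$ is at most $\eta$.*

*Proof.* **Biases.** Let $|\Theta|\le\theta$. Values $\xi$ of probability below $1/N$ have total mass $o(1)$. For the others, $\mu^\xi\le N\mu_G$. The mean overlap under $\mu^\xi$ is $N^{-1}\sum_i(\mathbb EX_i)^2$. By Lemma B.1(ii), which holds whp, it is at most $2k2^{-k/2}\le\beta\delta^2$. This gives (R1).

**Pinning.** For a satisfiable formula $F$, define the *patch* at $j$ as the set of variables within distance $2r$ of $j$ in $F$. Replace it by the empty set if it has more than $s$ elements. Let $X\sim\mu_F$, and let $Y_1,Y_2,\dots$ be its restrictions to the patches at independent uniform centers.

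The function $g(t)=\mathbb EH(Y_{t+1}\mid Y_1,\dots,Y_t)$, averaged over the centers, is nonincreasing and at most $s$. Given $Y_1,\dots,Y_t$, the expected KL divergence between the joint law of the next $k$ patches and the product of their marginals is $\sum_{l<k}(g(t)-g(t+l))$. For $t$ uniform in $\{0,\dots,T-1\}$, its average is at most $k^2s/T$. By Pinsker's inequality, the expected total variation distance is at most $k\sqrt{s/T}$.

Let $\Theta$ be the union of the first $t$ patches in $G$, and let $\theta=sT$. Take $F=G$ and consider two of the $k$ patches. For $s$ large and then $T$ large, the supremum of the variances in (R3) has arbitrarily small expectation.

**One clause.** Take $F=G-a$. With probability $1-o(1)$, the set $\Theta$ is the same in $F$ and in $G$. Up to $o(1)$ in total variation, the variables of $a$ are $k$ fresh centers. Let $\nu$ be the joint law of their patches in $F$ under $\mu_F(\cdot\mid X_\Theta)$. Under $\mu^\xi$, these patches have law $\nu(\cdot\mid a\text{ satisfied})$.

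Fix $\kappa,\zeta>0$. If $a$ is not rigid, then $\mu_G(E)\le2\mu_F(E\cap\{a\text{ satisfied}\})$ for every event $E$. Hence the event $\nu(a\text{ satisfied})<2\kappa$ has $\mu_G$-probability at most $4\kappa$. The pinning bound also transfers to $\mu_G$, at the cost of a factor $2$.

Call a non-rigid clause $a$ *sound* if its patches are nonempty, and their law is within $\zeta$ of a product law conditioned on $a$ being satisfied, where this event has product probability at least $\kappa$. Call the other non-rigid clauses *defective*. Choosing $s$, then $T$, then $N$ large, we get $\mathbb P(a\text{ defective})\le5\kappa$.

**One ball.** Neighborhood sizes have bounded second moments. By Cauchy–Schwarz, the expected fraction of balls that contain a defective clause is at most $C(k,\alpha,r)\sqrt\kappa$. Choose $\kappa$ to make this small. Choose $s_1$ so that most balls are trees with at most $s_1$ variables.

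In such a ball, each component left by deleting $a$ lies within the corresponding patch. So if $a$ is sound, the law of the ball is within $\zeta$ of the set $\mathcal S_a$ of laws that split at $a$ with conditioning probability at least $\kappa$. The sets $\mathcal S_a$ are compact, and there are finitely many trees to consider. Therefore, for $\zeta$ small enough in terms of $k,\kappa,s_1,\eta$, any law within $\zeta$ of each set in a family of the $\mathcal S_a$ is within $\eta$ of their intersection.

Thus the fraction of exceptions in (R2) also has arbitrarily small expectation over $(G,\Theta,X)$. Repeated use of Markov's inequality completes the proof. ∎

## C Comparison with the balanced tree

For a masked set $U$, let $V_i(U)$ be the set of variables of $\mathsf B(i,r)$ outside $U\cup\{i\}$.

**Proposition C.1.** *Let $G$ be typical and $\xi$ regular, with $\eta\le\beta$. Let $U\subseteq[N]$ be arbitrary and $u=|U|/N$. For all but $11\beta N$ variables $i$, the law of $(X_i,X_{V_i(U)})$ under $\mu^\xi$ is within $\eta$ of the input-output law of an experiment $\mathcal E$ such that the input probabilities lie in $[1/2-\delta,1/2+\delta]$, and*
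$$\mathcal E\preceq_\gamma\mathcal I_r(ue^{-\gamma}),\qquad\qquad\mathcal I_r(ue^{\gamma})\preceq_\gamma\mathcal E\quad\text{if }ue^\gamma\le1.$$

*Proof.* Let $D_0$ consist of the $U$-atypical variables, the variables in rigid clauses, and the exceptions in (R1). Let $D$ be given by Lemma B.2, and call the variables outside $D$ *good*.

Fix a good root $i$ that is not an exception in (R2), and let $\pi$ be the approximating law on its ball. Under $\pi$, the marginals of good variables are within $\delta$ of $1/2$. Let $\mathcal E_j$ be the experiment, under $\pi$, whose input is $x_j$ and whose output consists of the unmasked variables strictly below $j$. It is defined arbitrarily on inputs of probability zero. We will show that $\mathcal E=\mathcal E_i$ works.

**Step 1: factorization.** Let $j$ be good and at depth less than $r$. No clause containing $j$ is rigid, so $\pi$ splits at each of them. Given $x_j$, the branch through any child clause is therefore independent of the rest of the tree. Hence $\mathcal E_j$ is a product of clause experiments $\mathcal C_p$, one for each child clause $a$. Here $p_l$ is the probability that the literal of $l$ is true under the product law for $a$. The child $l$ is observed through $\mathcal E_l$ if $l\in U$, and exactly otherwise.

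To estimate $p_l$, put $w_*=\prod_{l\in\partial a}(1-p_l)$ and $P=\sum_{l\in\partial a}p_l$. Under $\pi$, literal $l$ is true with probability $p_l/(1-w_*)$. By (B.2), more than $k/4$ variables of $a$ are good, so
$$\frac k9\le\frac P{1-w_*}\le\frac P{1-e^{-P}}\le1+P.$$
Thus $w_*\le e^{1-k/9}\le\delta$, and $|p_l-1/2|\le2\delta$ for every good $l\in\partial a$.

**Step 2: one generation.** Let $\mathcal F$ be symmetric. We claim that
$$\begin{aligned}\mathcal E_l\preceq\mathcal F\text{ for all good children }l\text{ of }j&\ \Longrightarrow\ \mathcal E_j\preceq_\gamma\Psi(\mathcal F^{[u]}),\\ \mathcal F\preceq\mathcal E_l\text{ for all good children }l\text{ of }j&\ \Longrightarrow\ \Psi(\mathcal F^{[u]})\preceq_\gamma\mathcal E_j.\end{aligned}\tag{C.1}$$

First delete the child clauses that meet $D$. By Step 1, such a clause has $w\le2^{|\partial a\cap D|+2-k}\le1/2$. By Lemma A.1(i) and (B.2), the total error is at most $8\delta$.

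At most $k2^k$ clauses remain. Replace their probabilities $p_l$ by $1/2$. By Lemma A.1(ii), the total error is $O(k^2\delta)$.

Next replace each $\mathcal E_l$ by $\mathcal F$, which incurs no error in the required direction. By the symmetry of $\mathcal F$, the result depends only on the vector $A'$ of type counts of the remaining clauses. Denote it by $\Pi(A')$. Since $j$ is not $U$-atypical, (B.2) gives
$$\|A'-\bar A\|_1\le2\delta2^k+1,$$
where the last term accounts for the parent clause.

On the other hand, $\Psi(\mathcal F^{[u]})$ has risk $\mathbb ER_{\Pi(A)}$, where $A$ counts the types of $2n$ independent clauses and $\mathbb EA=\bar A$. Put $\tau=2^{2-k}$. Lemma A.1(i) gives $\Pi(A)\approx_{\tau\|A-A'\|_1}\Pi(A')$. Moreover, $\|A-\bar A\|_1$ has mean at most $2\sqrt{kn}$, and changes by at most $2$ when one type changes. The bounded differences inequality yields
$$\mathbb Ee^{\tau\|A-A'\|_1}\le\exp\big\{\tau(2\delta2^k+1+2\sqrt{kn})+\tau^2n\big\}=e^{O(\delta)}.$$
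By Jensen's inequality, also $\mathbb Ee^{-\tau\|A-A'\|_1}\ge e^{-O(\delta)}$. Therefore $\Pi(A')\approx_{O(\delta)}\Psi(\mathcal F^{[u]})$. The errors sum to $O(k^2\delta)\le\gamma$, which proves (C.1).

**Step 3: upper bound.** Put $u_-=ue^{-\gamma}$. We prove by induction on $s$ that $\mathcal E_j\preceq_\gamma\mathcal I_s(u_-)$ for every good $j$ at depth $r-s$. For $s=0$ both sides are $\mathcal O$.

For the inductive step, take $\mathcal F=\mathcal I_{s-1}(u_-)^{[e^{-\gamma}]}$. The hypothesis says that $\mathcal E_l\preceq\mathcal F$ for all good children. Since $\mathcal F^{[u]}$ is equivalent to $\mathcal I_{s-1}(u_-)^{[u_-]}$, equations (C.1) and (A.1) give $\mathcal E_j\preceq_\gamma\mathcal I_s(u_-)$, with the same $\gamma$.

**Step 4: lower bound.** Suppose $u_+=ue^\gamma\le1$. We prove similarly that $\mathcal I_s(u_+)\preceq_\gamma\mathcal E_j$. For the inductive step, let $\mathcal F$ have risk
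$$R_{\mathcal F}(\lambda)=\min\big\{\lambda_+,\ \lambda_-,\ e^\gamma R_{\mathcal I_{s-1}(u_+)}(\lambda)\big\}.$$

Such an experiment exists. At $\lambda=(x,1)$, the right side is concave, piecewise linear, and between $0$ and $\min(x,1)$. It can thus be written as $\sum_yc_y\min(x,x_y)$, with $c_y\ge0$, $\sum c_y\le1$ and $\sum c_yx_y\le1$. Set $P_+(y)=c_y$ and $P_-(y)=c_yx_y$, and place the remaining masses on two separate outputs.

The hypothesis gives $\mathcal F\preceq\mathcal E_l$ for all good children. Also $uR_{\mathcal F}\le u_+R_{\mathcal I_{s-1}(u_+)}$, that is, $\mathcal I_{s-1}(u_+)^{[u_+]}\preceq\mathcal F^{[u]}$. Hence
$$\mathcal I_s(u_+)\preceq\Psi(\mathcal F^{[u]})\preceq_\gamma\mathcal E_j.\qquad∎$$

## D Proofs of the main results

In the proofs of the theorems we assume that $G$ is typical. We apply Lemma B.3 at most twice for each theorem, with $\eta\le2^{-k}$. The total failure probability is then below $2^{-k/2}$ for large $N$.

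### D.1 Proof of Theorem 1

We first show that, if $\eta$ is small enough in terms of $k$, then every regular $\xi$ and every ordering satisfy
$$\frac1N\sum_{\ell=1}^NH_{\mu^\xi}(X_{\sigma(\ell)}\mid X_{S_\ell})=h_r+O(\gamma).\tag{D.1}$$

The conditional entropy of a bit is uniformly continuous in the joint law with respect to total variation, whatever the alphabet of the observation. So the error $\eta$ in Proposition C.1 costs at most $\gamma$. Conditional entropy is also monotone and homogeneous in the two input weights, so the bias of the input costs $O(\delta)$.

For $0\le b\le K$, let $U_b$ be the set of variables still masked after step $\lfloor bN/K\rfloor$, and let $u_b=|U_b|/N$. If $i=\sigma(\ell)\in U_{b-1}\setminus U_b$, then $V_i(U_{b-1})\subseteq S_\ell\subseteq V_i(U_b)$. Proposition C.1 gives
$$h_r(u_be^{-\gamma})-O(\gamma)\le H_{\mu^\xi}(X_i\mid X_{S_\ell})\le h_r(u_{b-1}e^\gamma)+O(\gamma).$$
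The exceptions are at most $11\beta(K+1)N$ variables, together with the $O(\gamma+1/K)N$ steps for which $u_{b-1}e^\gamma>1$. Since $h_r(u)$ is monotone and bounded by $\log2$, both Riemann sums equal $h_r+O(\gamma+1/K)$. This proves (D.1).

**Part (b).** Fix such an $\eta$, and take $\theta$ and $\Theta$ from Lemma B.3. Let $q_\ell$ be the true conditional law given the variables it may read. Then
$$\mathcal L(\widehat\mu)\le\theta\log2+\mathbb E_\xi\sum_\ell H_{\mu^\xi}(X_{\sigma(\ell)}\mid X_{S_\ell})\le N(h_r+O(\gamma)).$$

**Part (a).** We may assume $\varepsilon\le\gamma$. Apply Lemma B.3 again, with a smaller accuracy $\eta'$. First consider a sampler without header, and define
$$f_\ell(x)=-\log\big[(1-\delta)q_\ell(x_{\sigma(\ell)}\mid x_{S_\ell})+\delta/2\big]\in[0,k].$$
Then $-\log\widehat\mu(x)\ge\sum_\ell f_\ell(x)+N\log(1-\delta)$.

For regular $\xi$, the mean of $f_\ell$ is at least $H_{\mu^\xi}(X_{\sigma(\ell)}\mid X_{S_\ell})$. By (R3), the variance of $N^{-1}\sum_\ell f_\ell$ is at most $k^2\eta'$. So (D.1) and Chebyshev's inequality give
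$$\mu_G\big\{x:\widehat\mu(x)\ge e^{-N(h_r-\varepsilon_k/2)}\big\}\le\eta'+k^2\eta'/\delta^2\le2^{-\theta}\varepsilon,$$
for $\eta'$ small enough.

Now consider a sampler with a header of size at most $\theta$. Hard-coding the header values read by its denoiser produces at most $2^\theta$ samplers without header. For each $x$, one of them assigns probability exactly $\widehat\mu(x)$ to $x$. A union bound extends the last display to this sampler, with $\varepsilon$ on the right. Finally, $\mathcal L(\widehat\mu)\ge(1-\varepsilon)N(h_r-\varepsilon_k/2)\ge N(h_r-\varepsilon_k)$. ∎

### D.2 Proof of Theorem 2

Let $v_s(u)$ be the second moment of the posterior mean $m$ of a uniform bit observed through $\mathcal I_s(u)$. Put $w=2^{1-k}$ and $c=(k-1)u$.

Consider one clause of $\mathcal I_{s+1}(u)$. The likelihood ratio of a false input to a true input is $(1-Y)/(1-w)$, where $Y=\prod_l(1-m_l)/2$ and $m_l$ is the posterior mean of child literal $l$ from its own observation. Under a true input the $m_l$ are independent and centered, with second moment $1-u(1-v_s)$. Hence
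$$\mathbb EY=w,\qquad\mathbb EY^2=w\big(1-u(1-v_s)/2\big)^{k-1}.$$
The Bhattacharyya coefficient $\sum_y\sqrt{P_+(y)P_-(y)}$ of the clause is $\varrho=\mathbb E\sqrt{(1-Y)/(1-w)}$. This coefficient is multiplicative under products, so $\mathbb E\sqrt{1-m^2}=\varrho^{2n}$ for $\mathcal I_{s+1}(u)$. The inequalities $1-y/2-y^2/2\le\sqrt{1-y}\le1-y/2-y^2/8$ give
$$1-\frac{\mathbb EY^2}{2\sqrt{1-w}}\le\varrho\le1+w^2-\frac{\mathbb EY^2}8.\tag{D.2}$$

**Lower bound on $h_r$.** Let $d'=d/\sqrt{1-w}$. Since $2nw\le2d$,
$$v_{s+1}\le1-\varrho^{4n}\le2d'e^{-c(1-v_s)/2}.$$
Fix $a\in(0,1/2]$ and let $c_a=\frac2{1-a}\log(2d'/a)$. For $c\ge c_a$, induction from $v_0=0$ gives $v_r\le a\,e^{-(1-a)(c-c_a)/2}$ for every $r$.

The entropy of a bit with mean $m$ lies between $(1-m^2)\log2$ and $\sqrt{1-m^2}\log2$. Integrating over $u$, we obtain
$$\log2-h_r\le\frac{2\log2}{(k-1)(1-a)}\Big(\log\frac{2d'}a+a\Big).\tag{D.3}$$
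Taking $a=1/2$ also gives, for later use,
$$\int_0^1\sqrt{v_r(u)}\,du=O\Big(\frac{\log d}k\Big).\tag{D.4}$$

**Part (a).** Take $a=1/6$. The function $2.4(\log2)(\log(12d)+1/6)/d$ is decreasing for $d\ge8$, and is below $0.984$ at $d=8$. For large $k$, therefore, $h_r\ge\log2-0.985\,d/k$. By Lemma B.1(i),
$$N(h_r-\varepsilon_k)-\log Z_G\ge\frac{dN}{100k}.$$
Theorem 1(a) now gives the KL bound. The set of solutions with $\widehat\mu(x)<e^{-N(h_r-\varepsilon_k)}$ has $\mu_G$-mass at least $1-\varepsilon$ and $\widehat\mu$-mass at most $e^{-dN/(100k)}$. This gives the total variation bound.

**Part (b).** Taking $a=1/\log d$ in (D.3) gives
$$k(\log2-h_r)\le2(\log2)\log d+O(\log\log d).$$
Conversely, let $c\le2\log d$. Since $d\le k/4$, we have $(1-u/2)^{k-1}\ge e^{-c/2}/2$. The upper bound in (D.2), with $s=0$, yields
$$h_r(u)\le h_1(u)\le\varrho^{2n}\log2\le2\exp(-de^{-c/2}/10).$$
The right side has integral $O(1)$ over $c\in[0,2\log d]$. Hence $k(\log2-h_r)\ge2(\log2)\log d-O(1)$. Theorem 1 and Lemma B.1(i) complete the proof. ∎

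### D.3 Proof of Theorem 3

Consider a uniform bit $x$ observed as $\sqrt s\,x+g$. Let $\psi(s)$ be its conditional entropy and $\mathrm{mmse}(s)$ its minimum mean square error, so that $-\psi'=\mathrm{mmse}/2$ [GSV05].

The two output laws have a common part of mass $e(s)=2\mathbb P(g>\sqrt s)$. The observation can therefore be simulated from a copy of $x$ that is masked with any probability at most $e(s)$. Writing $\psi$ as a Gaussian integral gives
$$\psi(s)\le\frac{e^{-s/2}}{\sqrt{2\pi s}}\int_{\mathbb R}e^y\log(1+e^{-2y})\,dy.$$
The integral is finite, and $e(s)\sim2e^{-s/2}/\sqrt{2\pi s}$ as $s\to\infty$. By continuity, $\psi(s)=O(e(s))$ uniformly in $s\ge0$.

Condition on a regular $\xi$. Choose times $t_0=0<t_1<\dots<t_{K-1}$ such that
$$\frac1N\sum_i\psi(s_i(t_b))=(1-b/K)\log2.$$
Fix $1\le b<K$. Let $U$ contain each $j$ independently with probability $e(s_j(t_b))$, independently of $X$. By Hoeffding's inequality, $u=|U|/N$ satisfies $ue^{-\gamma}\ge c_0(1-b/K)$ with probability $1-o(1)$, uniformly in the schedule. Here $c_0\in(0,1)$ is an absolute constant. For $t\le t_b$, the input of $\widehat m_i(t)$ can be simulated from $U$, $X_{V_i(U)}$ and $Y_i(t)$.

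Fix such a $U$, and let $i$ be a non-exceptional variable in Proposition C.1. For every $u'$ we have $R_{\mathcal I_r(u')}(1,1)=1-\mathbb E|m|\ge1-\sqrt{v_r(u')}$, and $v_r$ is nonincreasing. Consequently
$$2\sum_y\min_{x=\pm1}\mu^\xi\big(X_i=x,\ X_{V_i(U)}=y\big)\ge\chi_b,$$
where $\chi_b=\big(1-\sqrt{v_r(c_0(1-b/K))}-O(\gamma)\big)_+$.

So the joint law of $(X_i,X_{V_i(U)})$ has a mixture component of weight $\chi_b$ in which $X_i$ is uniform and independent of $X_{V_i(U)}$. Any estimator based on $X_{V_i(U)}$ and $Y_i(t)$ thus has mean square error at least $\chi_b\,\mathrm{mmse}(s_i(t))$.

Integrate over $[t_{b-1},t_b]$ and sum over $i$. Each exceptional variable accounts for at most $\log2$ of the decrease in $\sum_i\psi(s_i)$. This time interval therefore contributes at least
$$N\big(\chi_b(\log2)/K-11\beta-o(1)\big)$$
to the loss. Summing over $b$, averaging over $\xi$ and using (D.4), we get
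$$\frac{\mathcal L_{\rm diff}(\widehat m)}N\ge\log2-\frac1{c_0}\int_0^1\sqrt{v_r(u)}\,du-O(\gamma)\ge\log2-O\Big(\frac{\log d}k\Big).$$
Lemma B.1(i) completes the proof. ∎

### D.4 Proof of Proposition 3.1

Draw the numbers $q(i,\ell)$ independently and uniformly from $[0,1]$. At step $\ell$, let $p_i$ be the conditional $\mu$-probability that $x_i=+1$ given the history. Select the masked variable $i$ that minimizes $\mathsf{KL}(\mathrm{Ber}(p_i)\|\mathrm{Ber}(q(i,\ell)))$, breaking ties by index. On histories of $\mu$-probability zero, select arbitrarily.

This divergence is at most $s$ whenever $q(i,\ell)\in e^{-s}p_i+[0,1-e^{-s}]$, an interval of length $1-e^{-s}$. When the values come from $X\sim\mu$, the history is independent of $q(\cdot,\ell)$. So the minimum over the $N-\ell+1$ masked variables exceeds $s$ with probability at most $e^{-(N-\ell+1)s}$, and has mean at most $1/(N-\ell+1)$.

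By the chain rule, $\mathbb E\,\mathsf{KL}(\mu\|\widehat\mu)\le\sum_{j\le N}1/j\le1+\log N$. Some choice of the numbers $q(i,\ell)$ satisfies this bound. ∎
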